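# HOW MUCH BIASED OFFLINE DATA HELP ONLINE LEARNING: THE EXACT LEADING TERM OF THE MINIMAX REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Offline rewards whose action contrasts are accurate to within β can reduce the regret of a contextual bandit. With $M$ cells, $K$ actions, $N$ source observations and $T$ target rounds, the minimax regret was known up to logarithmic factors. We determine it up to a factor $1+o(1)$ throughout the region where it is $o(\sqrt{MKT})$, for fixed or growing $M$ and $K$. For fixed $K$, the leading term is a one-dimensional Gaussian maximum. As $K\to\infty$, it is
$$T\Big(\beta+\sqrt{MK\log\min\{K,N/T\}/(2N)}\Big).$$
We also solve part of the phase boundary, where target feedback corrects the bias at first order. If $K$, $N/T$ and $T/(MK)$ diverge and $\beta\sqrt{T/(MK)}\to b\in(0,1/2]$, the minimax regret is asymptotic to $\sqrt{MKT}\,(1-e^{-2b^2})/(2b)$. These results also give the minimax order for all parameter values with no logarithmic gap, and the exact source size beyond which further data leave the leading term unchanged.

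## 1 INTRODUCTION

Minimax guarantees for bandits with offline data identify the scale at which those data become useful. Anonymous (2026) studies source rewards whose biases differ by at most β across actions and obtains the rate
$$T\min\Big\{\sqrt{MK/T},\ \beta+\sqrt{MK/N}\Big\}\tag{1}$$
up to logarithms. This leaves open which logarithms are necessary, when further source data stop helping, and how much of the bias target feedback can remove. The last two questions concern leading constants. Even when bias dominates, the upper and lower bounds behind (1) differ by a factor of at least 80.

Related guarantees also concern orders of magnitude (Table 1). Cheung & Lyu (2024) treat absolute bias bounds, and Sentenac et al. (2025) treat unbiased data. Both allow unequal source counts and are tight up to logarithms. Di et al. (2026) give the order of the purely offline problem, which is $\sqrt{K\log K/N}$ under uniform coverage. Exact solutions are known for one-shot choice between two treatments with limited external validity (Stoye, 2012; Montiel Olea et al., 2023), where there is no online feedback.

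**Table 1:** Precision of the closest results.

| Work | Source bias | Online feedback | Precision |
|---|---|---|---|
| Cheung & Lyu (2024) | absolute | yes | logarithmic factors |
| Sentenac et al. (2025) | none | yes | logarithmic factors |
| Anonymous (2026) | relative | yes | logarithmic factors |
| Di et al. (2026), tabular case | none | no | constant factors |
| Stoye (2012), two actions | one contrast | no | exact |
| This paper | relative | yes | $1+o(1)$ in Theorem 1; constant factors everywhere |

We work in the model of Anonymous (2026) and make three contributions.

**The leading term wherever the order improves.** One formula covers every parameter sequence with regret $o(\sqrt{MKT})$. It contains an effective number of actions, about $\min\{K,N/T\}$. The logarithm of this number is necessary, so (1) is not the exact order.

**An exact curve on the phase boundary.** When β is comparable to $\sqrt{MK/T}$, the learner should search for an action that the source undervalues. It may then find a good action while a better one remains hidden. We construct a search rule that attains the optimal constant despite this possibility, for an explicit range of β.

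**A saturation point for source data.** For fixed $K$, the leading term stops decreasing at an explicit multiple of $\beta^{-2}$ source observations per cell–action pair. For $K=2$, this agrees with the threshold of Stoye (2012).

## 2 The Model and a Gaussian Selection Constant

Contexts $X_t$ are independent and uniform on $M$ cells. Each cell has $K\ge2$ actions, and $T\ge MK$. Action $a$ in cell $x$ has Bernoulli target rewards with mean $\mu_{x,a}$. Before play, the learner sees $n=N/(MK)$ independent Bernoulli source rewards with mean $\nu_{x,a}$ for every pair, where $n$ is a positive integer. It knows $T$ and a number $\beta\ge0$ such that
$$\max_a(\nu_{x,a}-\mu_{x,a})-\min_a(\nu_{x,a}-\mu_{x,a})\le\beta\quad\text{for all }x.\tag{2}$$
In round $t$ it sees $X_t$, chooses $A_t$, possibly at random, and observes that action's reward. Its regret is $R_T=\sum_{t\le T}(\max_a\mu_{X_t,a}-\mu_{X_t,A_t})$. We write $\mathfrak R$ for the minimax value of $\mathbb ER_T$ over all means in $[0,1]$ satisfying (2).

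Put
$$\sigma=\frac1{2\sqrt n},\qquad H=\frac TM,\qquad K_*=\min\{K,\,1+\lceil N/T\rceil\},\qquad f(r)=\frac{1-e^{-r}}r,$$
with $f(0)=1$. The number $T_x$ of visits to a cell has mean $H$ and variance at most $H$.

Within a cell we drop $x$ and let $*$ denote a fixed target-optimal action. The source empirical means are $\hat\nu_a=\nu_a+\varepsilon_a$. Hoeffding's lemma and (2) give
$$\mathbb Ee^{t\varepsilon_a}\le e^{t^2\sigma^2/2},\qquad \mu_*-\mu_a\le\beta+\nu_*-\nu_a=\beta+\hat\nu_*-\hat\nu_a+\varepsilon_a-\varepsilon_*.\tag{3}$$

**The selection constant.** Let $g_1,g_2,\dots$ be independent standard normals. For $k\ge2$, define $m_k=\mathbb E\max_{j\le k}g_j$ and
$$\pi_k(s)=\Pr\Big\{\max_{2\le j\le k}g_j>g_1+s\Big\},\qquad \gamma_k(\beta,\sigma)=\max_{s\ge0}\,(\beta+\sigma s)\,\pi_k(s).\tag{4}$$
In (4), one action leads by $\sigma s$ in the source and by $\beta+\sigma s$ in the target. The source ranking misses it with probability $\pi_k(s)$.

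## 3 Learning by Selection and Search

We use three rules, each run separately in every cell. The last two share an index.

**Perturbed selection.** Let $\tau=\max\{\sigma,\beta m_K/(K-1)\}$. Draw the $g_a$ once, and always play the maximizer of
$$\tilde\nu_a=\hat\nu_a+g_a\sqrt{\tau^2-\hat\nu_a(1-\hat\nu_a)/n}.$$
Hedging against bias by Gaussian randomization follows Stoye's (2012) two-action solution.

**The credit index.** Given credits $w_a\ge0$, call an action *active* if $w_a>0$. Let $S_a(j)$ be the sum of its first $j$ target rewards. After $j$ pulls, its index is
$$I_a(j)=\frac{S_a(j)+w_a}{j},\qquad I_a(0)=\infty.$$
The *index rule* pulls the active action with the largest current index, breaking ties in a fixed order. Bonuses proportional to $1/j$ appear in Simchi-Levi et al. (2022), and action-dependent bonuses in Lattimore (2015).

**Shortlisting.** Keep the $k$ actions with the largest $\hat\nu_a$. Run the index rule on them with common credit $\sqrt{H/(8(k-1))}$, or play the only retained action if $k=1$. As in median elimination (Even-Dar et al., 2006), it suffices to retain one nearly optimal action.

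**Search and commit.** This rule is for $\beta>0$. Its parameters are $r\in(0,1/2]$, an integer $B\ge1$ and $\rho\in(0,1/32]$. Put
$$d=\frac\beta2,\qquad \alpha=1-\frac r{e^r-1},\qquad \lambda=\frac1{2\alpha}-1,\qquad \theta_0=1-2\alpha,$$
$$k=\lceil\rho^2K\rceil,\qquad L=\lceil H/B\rceil,\qquad J=\lceil L/\sqrt K\rceil.$$
Let $\mathcal T$ contain the $k$ actions with the largest $\hat\nu_a$, and let $v=\min_{a\in\mathcal T}\hat\nu_a$. For a level $u$, define
$$\theta_a=\frac{u-\min\{\hat\nu_a,v\}}d,\qquad q_a^0=\frac{(1+\lambda(1-\theta_a))_+}{K}.\tag{5}$$
Choose the smallest $u\ge v+\theta_0d$ for which $\sum_aq_a^0\le1$. Spread the remaining mass evenly over $\mathcal T$ to obtain a probability vector $q$. Assign the credits
$$w_a=Ld\Big(q_a+\frac\rho k\mathbf 1\{a\in\mathcal T\}\Big).\tag{6}$$

Divide the visits to the cell into blocks of length $L$. In each block, run the index rule with fresh counts and sums. If some actions are pulled more than $J$ times in the block, select the one among them with the largest $S_a(J)$ at the block's end. Play that action at all later visits.

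The credits depend only on source contrasts, so the rule never estimates the common shift.

## 4 The Exact Value of Offline Information

All five parameters may vary along the sequences below. The symbol $\sim$ means that the ratio tends to one.

**Theorem 1 (Exact leading term).** *Consider any parameter sequence with $N/T\to\infty$.*

*(a) If $\beta\sqrt{T/(MK)}\to0$, then*
$$\boxed{\ \mathfrak R\sim T\,\gamma_{K_*}(\beta,\sigma).\ }\tag{7}$$
*If also $K\to\infty$, then*
$$\mathfrak R\sim T\left(\beta+\sqrt{\frac{MK\log\min\{K,N/T\}}{2N}}\right).\tag{8}$$

*(b) If $K\to\infty$, $T/(MK)\to\infty$ and $\beta\sqrt{T/(MK)}\to b\in(0,1/2]$, then*
$$\boxed{\ \frac{\mathfrak R}{\sqrt{MKT}}\longrightarrow\frac{1-e^{-2b^2}}{2b}.\ }\tag{9}$$

Perturbed selection attains (7) for fixed $K$, and shortlisting attains it as $K\to\infty$ (Appendix B). These two cases suffice, since every sequence has a subsequence of one of the two kinds. Search and commit gives the upper bound in (9) (Appendix C). Appendix D proves the matching lower bounds for all learners.

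**Corollary 1 (The order for all parameter values).** *With universal constants,*
$$\mathfrak R\asymp T\min\Big\{\sqrt{MK/T},\ \beta+\sqrt{MK\log K_*/N}\Big\}.\tag{10}$$
*In particular, $\mathfrak R=o(\sqrt{MKT})$ if and only if $N/T\to\infty$ and $\beta\sqrt{T/(MK)}\to0$.*

Theorem 1(a) therefore covers the whole region in which offline data improve the order of regret.

**Corollary 2 (Saturation).** *In Theorem 1(a), fix $K$ and suppose that $\beta>0$ and $n\beta^2\to c\in[0,\infty]$. Then $\liminf\mathfrak R/(T\beta)\ge1-1/K$, and*
$$\mathfrak R\sim T\beta(1-1/K)\quad\Longleftrightarrow\quad c\ge\frac{(K-1)^2}{4m_K^2}.$$

For two actions, the threshold is $n=\pi/(4\beta^2)$. Appendix E proves both corollaries.

**Comparison with the earlier bounds.** Theorem 1 of Anonymous (2026) gives
$$\mathfrak R\ge\frac T{40}\max\Big\{\sqrt{MK/(N+T)},\ \min\{\beta,\sqrt{MK/T}\}\Big\}.\tag{11}$$
Its source-based upper bound is $T\big(2\beta+4\sqrt{MK\log(4MK/\delta)/(2N)}+\delta\big)$ for $\delta\in(0,1)$. By (8), the correct coefficient of β is one when $K$ is large, and the correct logarithm is $\log\min\{K,N/T\}$. For example, if $\beta=0$ and $N/T=K\to\infty$, the minimax regret exceeds (1) by a factor asymptotic to $\sqrt{(\log K)/2}$.

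**What target feedback recovers.** Equation (9) says that $\mathfrak R\sim T\beta f(2b^2)$. A rule that ignores target rewards has worst-case regret at least $T\beta(1-1/K)$. Thus $f(2b^2)$ is the exact fraction of the bias cost that survives optimal online learning. It falls from $1$ to about $0.787$ as $b$ increases to $1/2$.

## 5 Discussion and Conclusion

We have found the leading term of the minimax regret whenever biased source data improve its order, and along an explicit part of the phase boundary. In each case, the lower bound uses a single raised action per cell, and the upper bound shows that no other configuration is asymptotically harder.

Outside Theorem 1 we determine only the order (10). The remaining cases include $N=O(T)$, $b>1/2$, and the boundary with bounded $K$ or bounded $T/(MK)$. The restriction $b\le1/2$ ensures that committing to a suboptimal action is affordable (Lemma 3), and we do not claim that it is necessary for (9). Our rules also do not supply the arbitrary-proposal guarantee or the trajectory certificate of Anonymous (2026).

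## A The Gaussian Selection Problem

Selection of the largest of $k$ unbiased normal means is classical (Bahadur, 1950), as is the use of one raised mean under linear loss (Somerville, 1954). The following lemma allows an additional loss $c$ for every incorrect selection.

**Lemma 1.** *Let $k\ge2$, $\sigma>0$ and $\beta,c\ge0$.*

*(i) Let $x_1=0$ and $x_2,\dots,x_k\in[-c,\infty]$. Let $p_a$ be the probability that $a$ maximizes $g_a-x_a$. Counting terms with $x_a=\infty$ as zero,*
$$F(x):=\sum_{a\ge2}(c+x_a)p_a\le\sup_{s\in\mathbb R}(c+s)\pi_k(s).$$

*(ii) We have $\gamma_k(\beta,\sigma)\ge\beta(1-1/k)$, with equality exactly when $\sigma\le\beta m_k/(k-1)$. If $\sigma\ge\beta m_k/(k-1)$, extending the maximum in (4) to $s\in\mathbb R$ does not change it.*

*(iii) The ratio $\gamma_k(\beta,\sigma)/(\beta+\sigma\sqrt{2\log k})$ lies between a positive universal constant and one. It tends to one as $k\to\infty$, uniformly in $\beta,\sigma$.*

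*Proof.* (i) The function $F$ is continuous on a compact domain. Take a maximizer and delete its infinite coordinates. If only action 1 remains, then $F=0$ and we are done.

Otherwise put $\ell_1=0$ and $\ell_a=c+x_a\ge0$ for $a\ge2$. With $\varphi,\Phi$ the normal density and distribution function, let
$$h=\varphi/\Phi,\qquad h_j(y)=h(y+x_j),\qquad Q(y)=\prod_j\Phi(y+x_j).$$
Then $p_j=\int Qh_j$, and $\partial p_j/\partial x_a=\int Qh_jh_a$ for $j\ne a$. Since $\sum_jp_j=1$,
$$\frac{\partial F}{\partial x_a}=\int Qh_a\,(1-G_a),\qquad G_a=\sum_j(\ell_a-\ell_j)h_j.$$
This derivative is positive when $\ell_a=0$. Every remaining coordinate $a\ge2$ is therefore interior and stationary. Thus $\mathbb E_aG_a=1$, where $\mathbb E_a$ uses the density $Qh_a/p_a$.

The function $h$ is decreasing. It is also log-concave, because $(\log h)''(y)=-\operatorname{Var}(g_1\mid g_1\le y)$. Let $a$ maximize $\ell_a$, and suppose that $\ell_{a'}<\ell_a$ for some $a'\ge2$. Log-concavity makes $h_a/h_{a'}$ nonincreasing, so the law of $\mathbb E_a$ is stochastically smaller than that of $\mathbb E_{a'}$. Also, $G_a$ is nonincreasing and $G_a>G_{a'}$. Hence
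$$1=\mathbb E_aG_a\ge\mathbb E_{a'}G_a>\mathbb E_{a'}G_{a'}=1,$$
a contradiction. All remaining $x_a$ with $a\ge2$ therefore equal one value $s$. This gives $F=(c+s)\pi_{k'}(s)\le(c+s)\pi_k(s)$ for some $k'\le k$.

(ii) The case $\beta=0$ is immediate, so let $\beta>0$. The variable $\max_{2\le j\le k}g_j$ has the log-concave density $(k-1)\Phi^{k-2}\varphi$. Log-concavity is preserved by convolution and by passage to the survival function, so $\pi_k$ is log-concave. Symmetry and differentiation of the Gaussian density give
$$\pi_k(0)=1-1/k,\qquad \pi_k'(0)=-\mathbb E[g_1\mathbf 1\{g_1=\max\nolimits_{j\le k}g_j\}]=-m_k/k.$$
Thus $\log[(\beta+\sigma s)\pi_k(s)]$ is concave for $s>-\beta/\sigma$, with derivative $\sigma/\beta-m_k/(k-1)$ at zero. Both claims follow.

(iii) Markov's inequality gives
$$s\pi_k(s)\le\mathbb E[\max\nolimits_{j\le k}g_j-g_1]=m_k\le\sqrt{2\log k},$$
so the ratio is at most one. For fixed $\rho\in(0,1)$ we have $\pi_k((1-\rho)\sqrt{2\log k})\to1$, which proves the uniform limit. For the finitely many remaining $k$, use $\gamma_k\ge(\beta+\sigma)\pi_k(1)$. □

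## B Upper Bounds When the Order Improves

### B.1 A fixed number of actions

Under Theorem 1(a), $n\ge N/T\to\infty$, and $K_*=K$ eventually. Take any sequence of single-cell instances, and let $\hat a$ be the choice of perturbed selection. Put
$$c=\beta/\tau\le(K-1)/m_K,\qquad x_a=(\nu_*-\nu_a)/\tau,\qquad W_a=(\tilde\nu_a-\nu_a)/\tau.$$
By (3), $x_a\ge-c$ and
$$\mathbb E(\mu_*-\mu_{\hat a})/\tau\le\sum_{a\ne*}(c+x_a)\Pr\{\hat a=a\}.\tag{12}$$
Let $v_a=\nu_a(1-\nu_a)/(n\tau^2)\in[0,1]$. From any subsequence, extract one along which $c$, $x_a$ and $v_a$ converge to $\bar c$, $\bar x_a\in[-\bar c,\infty]$ and $\bar v_a$.

We have $\varepsilon_a/\tau\Rightarrow\mathcal N(0,\bar v_a)$. If $\bar v_a=0$, this follows from Chebyshev's inequality. Otherwise $\nu_a(1-\nu_a)\ge v_a/4$ is bounded away from zero, and the central limit theorem applies. Replacing $\nu_a$ by $\hat\nu_a$ changes $v_a$ by at most $4|\varepsilon_a|$, which tends to zero in probability. Hence the independent variables $W_a$ converge in law to standard normals.

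The $W_a$ are centered with variance at most two. An action with $x_a\to\infty$ is therefore selected with probability at most $4/x_a^2$, and its term in (12) vanishes. By Lemma 1(i) and (ii), the right side of (12) has limit at most $\gamma_K(\bar c,1)$.

Finally, Lemma 1(ii) gives $\tau\gamma_K(c,1)=\gamma_K(\beta,\tau)=\gamma_K(\beta,\sigma)$, and $\gamma_K(\cdot,1)$ is positive and continuous. The instances were arbitrary, so $\mathfrak R\le(1+o(1))T\gamma_K(\beta,\sigma)$. □

### B.2 A growing number of actions

As in the usual analysis of MOSS (Lattimore & Szepesvári, 2020, Chapter 9), we track the largest amount by which an index underestimates its mean.

**Lemma 2.** *For an active action $a$, put $D_a=\sup_{j\ge1}(\mu_a-I_a(j))_+$.*

*(i) For $x\ge0$, $\Pr\{D_a\ge x\}\le e^{-8w_ax}$. Hence $\mathbb ED_a\le1/(8w_a)$.*

*(ii) If $j$ pulls of $a$ were all made at index at least $y$, where $y\le1$, then $S_a(j)\ge jy-w_a-1$.*

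*(iii) Over $t$ rounds, the expected regret of the index rule against an active action $o$ is at most $t/(8w_o)+\sum_{a\ne o,\ a\text{ active}}(w_a+1)$.*

*Proof.* By Hoeffding's lemma, $\exp\{8x[j(\mu_a-x)-S_a(j)]\}$ is a supermartingale in $j$. On $\{D_a>x\}$ it exceeds $e^{8w_ax}$ at some time. Ville's inequality and a limit from below in $x$ prove (i).

For $j\ge2$, we have $S_a(j)\ge S_a(j-1)\ge(j-1)y-w_a$. This proves (ii), the cases $j\le1$ being immediate.

Every pull is made at index at least $\mu_o-D_o$. Apply (ii) at this level to each $a\ne o$, with $j$ equal to its final count $N_a$. Summing and using $\mathbb ES_a(N_a)=\mu_a\mathbb EN_a$ proves (iii). □

**Proposition 1.** *We always have $\mathfrak R\le\sqrt{MKT/2}+MK$. If $N\ge T$, then*
$$\mathfrak R\le T\big(\beta+\sigma\sqrt{2\log K_*}+\sqrt2\,\sigma+4\sigma^2\big).\tag{13}$$

*Proof.* Let $\mathcal S$ be the shortlist of size $k$. By Lemma 2(iii) and $\mathbb ET_x=H$, the expected regret per cell against the best action of $\mathcal S$ is at most
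$$\sqrt{(k-1)H/2}+k-1.\tag{14}$$
Taking $k=K$ gives the first claim.

Put $V=\max\{\varepsilon_*,\min_{a\in\mathcal S}\varepsilon_a\}$. Then $\mu_*-\max_{a\in\mathcal S}\mu_a\le\beta+V-\varepsilon_*$. This is immediate if $*\in\mathcal S$, and follows from (3) otherwise. In both cases, for $t>0$,
$$e^{tV}\le e^{t\varepsilon_*}+\frac1k\sum_{a\ne*}e^{t\varepsilon_a}.$$
Jensen's inequality and optimization over $t$ give $\mathbb EV\le\sigma\sqrt{2\log(1+(K-1)/k)}$.

Take $k=\lceil KT/N\rceil$. Then $1+(K-1)/k\le K_*$. Since $k-1\le KT/N$, the sum of (14) over cells is at most $T(\sqrt2\sigma+4\sigma^2)$. □

If $K\to\infty$ and $N/T\to\infty$, then $K_*\to\infty$ and $\log K_*\sim\log\min\{K,N/T\}$. By Lemma 1(iii), the right sides of (7), (8) and (13) are asymptotically equivalent. This completes the upper bound in Theorem 1(a).

## C The Upper Bound on the Phase Boundary

Use search and commit with $r=2b^2$, and put $\Psi=2f(r)$. Since $Td\Psi=T\beta f(r)$, the target bound is a regret of $Hd\Psi$ per cell.

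### C.1 Deterministic properties of the credits

**Lemma 3.** *The following hold for $0<r\le1/2$.*

*(i) $\lambda\ge1$, $\theta_0\ge1/2$ and $1\le2-\theta_0\le\Psi\le2$.*

*(ii) If $\eta\ge0$ and $z\ge(1+\lambda(\eta-1))_+$, then $(1+\eta)f(r\eta z)\le\Psi$.*

*(iii) Every active action has $\theta_a\in[1/2,2]$. Moreover, $q_a^0\le2/K$, $q_a\le3/k$ and $\sum_aq_a/\theta_a\ge1$.*

*Proof.* (i) Since $r/(e^r-1)=(r/2)\coth(r/2)-r/2$, we have $0<\alpha\le r/2\le1/4$. Also $f(r)\ge1-r/2$. Hence
$$2-\theta_0=1+2\alpha\le1+r\le2-r\le\Psi,$$
and the other claims are immediate.

(ii) The function $1/f(x)=x/2+(x/2)\coth(x/2)$ is convex, because $(y\coth y)''=2(y\coth y-1)/\sinh^2y\ge0$. Since $\alpha=-rf'(r)/f(r)$, its tangent at $r$ gives $f(r)/f(rt)\ge1+\alpha(t-1)$ for $t\ge0$. Now
$$\eta z\ge\eta(1+\lambda(\eta-1))\ge1+(1+\lambda)(\eta-1),$$
and $\alpha(1+\lambda)=1/2$. Therefore $f(r)/f(r\eta z)\ge(1+\eta)/2$.

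(iii) All actions have $\theta_a\ge\theta_0$. Thus $Kq_a^0\le1+2\alpha\lambda\le2$ and $q_a\le2/K+1/k\le3/k$.

Let $\bar q=1-\sum_aq_a^0$. If $\bar q>0$, continuity and minimality of $u$ force $\theta_a=\theta_0$ on $\mathcal T$. If $\bar q=0$, the actions of $\mathcal T$ share the largest value of $q_a^0$, which is positive. In either case, every active action has $q_a^0>0$, and so $\theta_a<1+1/\lambda\le2$.

Finally,
$$q_a^0(1/\theta_a-1)\ge(q_a^0-1/K)/\lambda.$$
This is clear if $q_a^0=0$. Otherwise the difference between the two sides is $(1+\lambda)(1-\theta_a)^2/(K\theta_a)$. Summing over $a$ and using $1/\theta_0-1=1/\lambda$ for the remaining mass gives
$$\sum_aq_a(1/\theta_a-1)\ge-\bar q/\lambda+\bar q/\lambda=0.\qquad\square$$

### C.2 One block

Fix $B$ and $\rho$. All $o(\cdot)$ terms refer to the sequence in Theorem 1(b) and are uniform over instances. The hypotheses give
$$\frac{8Ld^2}K\to\frac rB,\qquad K+\sqrt L=o(Ld),\qquad Jd^2\asymp\sqrt K,\qquad \sigma=o(d).\tag{15}$$

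Condition on the source sample. Give each action an independent reward stream in each block. The credits sum to $Ld(1+\rho)$, and each is at most $4Ld/k$. Define
$$\zeta=\max_a|S_a(J)/J-\mu_a|+\max_aw_a/J.$$
For every source sample,
$$\mathbb E\zeta\le\bar\zeta:=\sqrt{\log(2K)/(2J)}+4Ld/(kJ)=o(d).$$
An action whose $(J+1)$st pull is made at index at least $y$ has mean at least $y-\zeta$.

**Case 1: $*\in\mathcal T$.** By (6) and (15),
$$\mathbb ED_*\le1/(8w_*)\le d\,(B\rho/r+o(1)).$$
Lemma 2(iii) bounds the regret of a search block by $Ld(1+\rho)+K+L/(8w_*)$. An action chosen for commitment has gap at most $D_*+\zeta$. Summing over the $B$ possible commitment blocks, the expected regret over $BL$ visits is at most
$$BLd\,\big(1+\rho+B(B+1)\rho/r+o(1)\big).\tag{16}$$

**Case 2: $*\notin\mathcal T$.** This case occupies the rest of the subsection.

*Source errors.* Let $\mathcal B$ contain the $\lceil\rho^4K\rceil$ actions with the largest $\varepsilon_a$. Put
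$$\delta=\big(\min\nolimits_{a\in\mathcal B}\varepsilon_a\big)_++|\varepsilon_*|,\qquad G=2\beta+\max_a\varepsilon_a-\min_a\varepsilon_a.$$
The square of the first term of δ is at most $\sum_a\varepsilon_a^2/(\rho^4K)$. Averaging over the source sample therefore gives
$$\mathbb E_{\rm src}\delta\le\sigma(\rho^{-2}+1)=o(d),\qquad \mathbb E_{\rm src}G\le2\beta+2\sigma\sqrt{2\log K}=O(d\sqrt{\log K}).\tag{17}$$

We have $\hat\nu_*=u-d\theta_*$ and $\hat\nu_a\ge u-d\theta_a$ for all $a$. By (3) and Lemma 3(iii), every active action has gap at most $G$. Put $\eta_*=(2-\theta_*)_+$, which is at most Ψ by Lemma 3(i). For $a\notin\mathcal B$, (3) also gives
$$\mu_*-\mu_a\le d\eta_*+d\theta_a+\delta.\tag{18}$$

*An auxiliary run.* Run the index rule for $L$ pulls on the active actions other than $*$, using the same streams. The pulls of these actions in the actual block form an initial segment of this run. Let $\Lambda_t$ be the smallest index at which one of its first $t$ pulls is made. Define
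$$y=\mu_*-d\eta_*-\delta-\rho d,\qquad \mathcal F=\{\Lambda_L\le y\}.$$
We claim that, for large $K$,
$$\Pr(\mathcal F)\le e^{-Ld^2\rho^2/32}.\tag{19}$$

Let $\mathcal G$ be the set of active actions outside $\mathcal B\cup\{*\}$. For $a\in\mathcal G$, (18) and $\theta_a\le2$ give $y-\mu_a\le d\theta_a(1-\rho/2)$. For large $K$, Lemma 3(iii) and $\rho\le1/32$ give
$$\sum_{a\in\mathcal G}q_a/\theta_a\ge1-7\rho^2-4/K\ge1-\rho/4.$$
On $\mathcal F$, there is a time before $L$ at which all auxiliary indices are at most $y$. The counts $N_a$ at that time satisfy $S_a(N_a)\le N_ay-Ldq_a$. Hence
$$\sum_{a\in\mathcal G}\frac{S_a(N_a)-N_a\mu_a}{\theta_a}\le Ld(1-\rho/2)-Ld(1-\rho/4)=-\frac{Ld\rho}4.$$
As a process in time, the left side is a martingale whose increments have conditional range at most two. The maximal Azuma–Hoeffding inequality proves (19).

*Regret during search.* Put
$$\xi=\min\{\eta_*,(\mu_*-\Lambda_{L-J})_+/d\},\qquad \eta=\mathbb E\xi\in[0,\eta_*].$$
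Collect the error terms in a quantity ω that depends only on the source sample:
$$d\omega=2\rho d+\delta+G\big(J/L+e^{-Ld^2\rho^2/32}\big)+K/L+L^{-1/2}+2\bar\zeta.$$
By (15) and (17), $\mathbb E_{\rm src}\omega\le2\rho+o(1)$.

Off $\mathcal F$, the first $L-J$ auxiliary pulls are made at index at least $\mu_*-d\xi-\delta-\rho d$. By Lemma 2(ii), their total reward falls short of $(L-J)\mu_*$ by at most
$$L(d\xi+\delta+\rho d)+Ld(1+\rho)+K.$$
Their total reward differs from the sum of their means by at most $\sqrt L$ in expected absolute value. The last $J$ pulls cost at most $JG$, and on $\mathcal F$ the whole run costs at most $LG$. The actual block has no more regret than the auxiliary run, so
$$\mathbb E[\text{regret of a search block}]\le Ld(1+\eta+\omega).\tag{20}$$

*Commitment.* Let $\mathcal E=\{D_*<d\xi\}$, taken to be empty if $*$ is inactive. Write $p_0=\Pr(\mathcal E)$, and let $p$ be the probability of commitment at the end of the block.

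On $\mathcal E$, the index of $*$ always exceeds $\Lambda_{L-J}$. The auxiliary pull attaining $\Lambda_{L-J}$ then never occurs in the actual block, so $*$ is pulled more than $J$ times. The rule commits, and the chosen action has gap at most $2\zeta$. In particular, $p\ge p_0$.

Off $\mathcal F$, any chosen action has gap at most $\mu_*-y+\zeta$. On $\mathcal F$, its gap is at most $G$. Since $\eta_*\le\Psi$,
$$\mathbb E[\text{gap of the chosen action};\ \text{commitment}]\le d\big((p-p_0)\Psi+\omega\big).\tag{21}$$

The variable ξ is independent of the stream of $*$. Lemma 2(i) therefore gives $p_0\ge\mathbb E[1-e^{-8w_*d\xi}]$. Put $z=Kq_*\le2$, so that $8w_*d=z(r+o(1))/B$. Using $1-e^{-x}\ge x-x^2/2$, $\xi\le2$ and $r\le1/2$, we eventually have
$$Bp_0\ge r\eta z-3/B.\tag{22}$$
Finally, (5) and $\lambda\ge1$ give
$$z=(1+\lambda(\eta_*-1))_+\ge(1+\lambda(\eta-1))_+.\tag{23}$$

### C.3 Summing over blocks

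Continue in Case 2. Given the source sample, the search blocks are independent and identically distributed until commitment. By (20) and (21), the expected regret over $BL$ visits is at most $Ld\,(V(p)+B^2\omega)$, where
$$V(p)=\sum_{i=0}^{B-1}(1-p)^i\big[1+\eta+(B-1-i)(p-p_0)\Psi\big].$$

First consider $p=p_0$. The function $f$ is decreasing and $1/2$-Lipschitz on $[0,\infty)$. By (22), (23) and Lemma 3(ii),
$$V(p_0)\le(1+\eta)\big(1+Bf(Bp_0)\big)\le(1+\eta)\big(Bf(r\eta z)+5/2\big)\le B\Psi+8.$$

We next show that commitments outside $\mathcal E$ preserve this bound. Counting search blocks and committed blocks gives $B=\sum_{i<B}(1-p)^i[1+(B-1-i)p]$. Hence
$$V(p)-B\Psi=\sum_{i=0}^{B-1}(1-p)^ic_i,\qquad c_i=1+\eta-\Psi-(B-1-i)p_0\Psi.$$
The sequence $c_i$ is nondecreasing. If it has no positive term, then $V(p)\le B\Psi$. Otherwise let $j$ index its first positive term, and write $1-p=t(1-p_0)$ with $t\in[0,1]$. Then $t^ic_i\le t^jc_i$ for every $i$, so
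$$V(p)-B\Psi\le t^j\big(V(p_0)-B\Psi\big)\le8.$$

Combine this with (16), recall that $\Psi\ge1$, and average over the source sample. Visits beyond the first $BL\ge H$ contribute at most $\mathbb E(T_x-H)_+\le\sqrt H=o(Hd)$. Since $BL\sim H$, summing over cells gives
$$\limsup\frac{\mathfrak R}{Td}\le\Psi+\frac8B+C\rho,$$
where $C$ depends only on $B$ and $r$. Let $\rho\downarrow0$, and then let $B\to\infty$. This proves the upper bound in (9). □

## D Matching Lower Bounds

In each cell, independently choose a uniformly random action. Give it source mean $1/2+\Delta_s$ and target mean $1/2+\Delta$, where $\Delta_s\ge0$ and $\Delta=\beta+\Delta_s$. All other means are $1/2$. These instances satisfy (2). In every application below, $\Delta\to0$, and so
$$\kappa:=\mathrm{kl}(1/2,1/2+\Delta)=-\tfrac12\log(1-4\Delta^2)\sim2\Delta^2.$$
The continuous-time search for one raised channel goes back to Posner & Rumsey (1966). We use a direct likelihood-ratio bound.

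Fix a cell and condition on the context sequence. The indices and reward streams of the other cells act as independent learner randomness. Let $P_i$ be the law when action $i$ is raised, and let $P_0$ be the law when all source and target means in the cell are $1/2$. Here $A_t$ denotes the action at the $t$th visit. The Bayes regret in the cell is
$$\Delta\,\mathbb E\sum_{t\le T_x}\mathrm{err}_t,\qquad \mathrm{err}_t=\frac1K\sum_{i=1}^KP_i(A_t\ne i).$$

### D.1 A likelihood-ratio inequality

Let $Z_i$ be the source likelihood ratio of $P_i$ to $P_0$. For $c>0$, define
$$\Gamma_c(z)=\begin{cases}z,&z\le c,\\ c\,(1+\log(z/c)),&z>c.\end{cases}$$

**Lemma 4.** *For every learner, every visit $t$ and every $c>0$,*
$$\mathrm{err}_t\ge\mathbb E_0\Gamma_c(Z_1)-\frac{ct\kappa}K-\frac{\Gamma_c(K)}K.$$

*Proof.* The likelihood ratio of the data before visit $t$ is $\ell_i=Z_ie^{U_i}$, where $U_i$ is the target log-likelihood ratio. The function $\Gamma_c$ is increasing and concave, and $\Gamma_c(z)\le z$. Therefore
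$$K\,\mathrm{err}_t=\mathbb E_0\sum_{i\ne A_t}\ell_i\ \ge\ \sum_i\mathbb E_0\Gamma_c(\ell_i)-\mathbb E_0\Gamma_c\Big(\sum_i\ell_i\Big)\ \ge\ \sum_i\mathbb E_0\Gamma_c(\ell_i)-\Gamma_c(K).$$
The map $x\mapsto\Gamma_c(e^x)$ has derivative $\min\{e^x,c\}$ and is thus convex. This gives
$$\Gamma_c(\ell_i)\ge\Gamma_c(Z_i)+\min\{Z_i,c\}\,U_i.$$
If $N_i$ counts the earlier pulls of $i$, then $\mathbb E_0[U_i\mid\text{source}]=-\kappa\,\mathbb E_0[N_i\mid\text{source}]$. Summing over $i$ and using $\sum_iN_i\le t$ completes the proof. □

### D.2 The phase boundary

Take $\Delta_s=0$, so that $Z_1=1$. Lemma 4 with $c=e^{-t\kappa/K}$, together with $\Gamma_c\le\Gamma_1$, gives
$$\mathrm{err}_t\ge e^{-t\kappa/K}-\frac{1+\log K}K.$$
Under Theorem 1(b), $H\kappa/K\to2b^2$ and $\mathbb E|T_x-H|\le\sqrt H=o(H)$. Summing over visits and cells gives
$$\mathfrak R\ge T\beta\,\big(f(2b^2)-o(1)\big).\tag{24}$$
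This proves the lower bound in (9). The same argument proves (24) for $b=0$ whenever $K\to\infty$. □

### D.3 Order improvement with a growing number of actions

Assume the hypotheses of Theorem 1(a), with $K\to\infty$. By passing to subsequences, it suffices to treat two cases.

If $\beta>\sigma\log K_*$ throughout, then $\gamma_{K_*}\sim\beta$ by Lemma 1(iii), and (24) applies with $b=0$.

Suppose instead that $\beta\le\sigma\log K_*$ throughout. Fix $\rho\in(0,1)$, and take
$$s=(1-\rho)\sqrt{2\log K_*},\qquad \Delta_s=\sigma s,\qquad c=K_*^{1-\rho}.$$
Eventually $K_*\le3N/T\le3n$, so $\Delta=O(\sigma\log K_*)\to0$. We bound the three terms of Lemma 4 in turn.

Under $P_1$, the variable $\log Z_1$ has variance $O(\log K_*)$ and mean
$$n\,\mathrm{kl}(1/2+\Delta_s,1/2)\sim s^2/2=(1-\rho)^2\log K_*.$$
By Chebyshev's inequality, $\mathbb E_0\Gamma_c(Z_1)\ge P_1(Z_1\le c)\to1$.

For the second term, $\mathbb E\sum_{t\le T_x}t\le\mathbb ET_x^2\le2H^2$, and
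$$\frac{cH\kappa}K=O\Big(c\,\frac TN\log^2K_*\Big)=O\big(K_*^{-\rho}\log^2K_*\big)\to0.$$

The third term tends to zero because $c/K\le K^{-\rho}$. Therefore $\mathfrak R\ge(1-o(1))T(\beta+\sigma s)$. Letting $\rho\downarrow0$ proves the lower bounds in (7) and (8). □

### D.4 Order improvement with a fixed number of actions

Let $s$ attain the maximum in (4) for $k=K$, and take $\Delta_s=\sigma s$. These maximizers are bounded. Indeed, for $s\ge1$ the objective is at most $(\beta+\sigma)s\pi_K(s)$, which is below its value at $1$ once $s$ exceeds a constant depending on $K$. We may therefore assume that $s$ converges. The hypotheses give $H\beta^2\to0$ and $H\sigma^2=KT/(4N)\to0$, so $H\kappa\to0$.

Let $P_i'$ have the source law of $P_i$ and all target means equal to $1/2$. By the chain rule and Pinsker's inequality,
$$|P_i(A_t\ne i)-P_i'(A_t\ne i)|\le\sqrt{t\kappa/2}.$$
Under the laws $P_i'$, target rewards carry no information about $i$. A Bayes-optimal guess is then an action with the largest source success count. By the central limit theorem, its error probability is $\pi_K(s)+o(1)$. Hence
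$$\mathrm{err}_t\ge\pi_K(s)-o(1)-\sqrt{t\kappa/2}.$$
Cauchy–Schwarz gives $\mathbb ET_x^{3/2}\le H\sqrt{H+1}$, and $\pi_K(s)$ is bounded away from zero. Summing over visits and cells yields $\mathfrak R\ge(1-o(1))T\gamma_K(\beta,\sigma)$. This completes the proof of Theorem 1. □

## E Proofs of the Corollaries

*Corollary 1.* Suppose that the ratio of the two sides of (10) tends to zero or infinity along some sequence. Pass to a subsequence on which $T/N+\beta\sqrt{T/(MK)}$ either tends to zero or is bounded away from zero.

In the first case, $(T/N)\log K_*\to0$, so the second entry of the minimum in (10) is eventually the smaller one. Theorem 1(a) and Lemma 1(iii) then bound the ratio away from zero and infinity.

In the second case, the right side of (10) has order $\sqrt{MKT}$, since $K_*\ge2$. So does $\mathfrak R$, by Proposition 1 and (11).

Both cases give a contradiction, which proves (10). The criterion for $\mathfrak R=o(\sqrt{MKT})$ follows from $2\le K_*\le2+N/T$. □

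*Corollary 2.* By (7), $\mathfrak R/(T\beta)\sim\gamma_K(1,\sigma/\beta)$, and $\sigma/\beta\to1/(2\sqrt c)\in[0,\infty]$. The function $\gamma_K(1,\cdot)$ is continuous and diverges at infinity. By Lemma 1(ii), it is at least $1-1/K$, with equality exactly on $[0,m_K/(K-1)]$. □
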